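\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Similarity-Sensitive Entropy with the Laplace Kernel\\ Is Concave on Every Normed Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miller proved that similarity-sensitive entropy of order one is concave for the kernel $e^{-|x-x'|}$ on the line. We prove concavity for $e^{-\|x-x'\|}$, where $\|\cdot\|$ is an arbitrary norm on the plane. The result is quantitative: when $X$ has finite entropy, its information gain from an observation $Y$ is at least the Shannon information $I(X+N;Y)$, where $N$ is independent noise with density proportional to $e^{-\|x\|}$. Two is the largest dimension in which every norm gives concavity, because the $\ell_1$ norm on $\R^3$ does not. We also show that the GAIT concavity conjecture, previously refuted with $18$ states, holds for up to four states and fails for five.
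\end{abstract}

\section{Introduction}

A measure of uncertainty should not increase, on average, when an observation is made. For Shannon entropy this follows from concavity. Once states may resemble one another, the same requirement becomes a restriction on the geometry of the resemblance.

We study the order-one entropy $H_K$ of Leinster and Cobbold~\cite{LC}, treated on general spaces in~\cite{LR,Miller}. The GAIT paper~\cite[Conj.~1]{GAIT} conjectured that $H_K$ is strictly concave on the open simplex whenever the similarity matrix $K$ is symmetric positive definite (SPD) and obeys the multiplicative triangle inequality (MTI), $K(x,z)\ge K(x,y)K(y,z)$. Miller disproved this with $18$ states and left the smallest size of a counterexample open~\cite[App.~E and Sec.~6.2]{Miller}. His positive result, which we improve, is concavity for the Laplace kernel $e^{-|x-x'|}$ on $\R$~\cite[Thm.~4.4]{Miller}. Its proof uses the fact that inverses of Laplace matrices on the line have no positive entries off the diagonal. That property already fails for the corners of a rectangle in the $\ell_1$ plane.

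This leaves three questions. In which dimensions does concavity hold whatever norm compares the states? How much does an observation reduce the entropy? How few states are needed for SPD and MTI to be insufficient? We answer them as follows.

\begin{itemize}
\item \textbf{Every normed plane, with a Shannon lower bound.}
For any norm on $\R^2$ and $K(x,x')=e^{-\|x-x'\|}$,
\[
H_K(X\mid Y)+I(X+N;Y)\le H_K(X),
\]
where $N$ is independent of $(X,Y)$ and has density proportional to $e^{-\|x\|}$. The coefficient of the Shannon term is optimal, and $H_K$ is strictly concave on laws of finite entropy (Theorem~\ref{thm:main}).
\item \textbf{The dimension is sharp.}
Concavity fails for $e^{-\|x-x'\|_1}$ on $\R^d$ for every $d\ge3$, although all its finite matrices are SPD and satisfy MTI (Theorem~\ref{thm:three}).
\item \textbf{The smallest counterexample.}
MTI alone implies concavity on at most four states. An explicit SPD matrix with MTI on five states has nonconcave entropy (Theorem~\ref{thm:five}).
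\end{itemize}

Random variables take values in standard Borel spaces, and logarithms are natural. Entropies may equal $+\infty$ unless we say otherwise. We write $D$ for relative entropy and $I$, without a subscript, for Shannon mutual information.

\section{Similarity-Sensitive Entropy}

\subsection{Kernels and information gain}

We use the notation of~\cite{Miller}. A similarity kernel is a symmetric measurable function $K:\Omega^2\to[0,1]$ that equals $1$ on the diagonal. For a finite signed measure $v$, put $Kv(x)=\int K(x,z)\,dv(z)$.

\begin{definition}[Entropy and information gain]
A law $\mu$ has \emph{typicality} $\tau_\mu=K\mu$ and \emph{entropy} $H_K(\mu)=-\int\log\tau_\mu\,d\mu$. For a pair $(X,Y)$, set $H_K(X)=H_K(\mu_X)$ and $H_K(X\mid Y)=\E H_K(\mu_{X\mid Y})$. When $H_K(X)<\infty$, the \emph{information gain} is $I_K(X;Y)=H_K(X)-H_K(X\mid Y)$.
\end{definition}

\begin{definition}[Laplace kernel and Laplace noise of a norm]
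The \emph{Laplace kernel} of a norm on $\R^d$ is $K(x,x')=e^{-\|x-x'\|}$. Write
\[
q_z=K(\cdot,z),\qquad q=q_0,\qquad c=\int q\,dx.
\]
The \emph{Laplace noise} $N$ has density $q/c$ and is independent of all other variables. If $X\sim\mu$, then $\widetilde\mu$ denotes the law of $X+N$. Its density is $\tau_\mu/c$.
\end{definition}

\subsection{The second variation}

Let $K$ be a similarity matrix with positive entries on a finite set $F$. For a law $\mu$ and a signed measure $v$ on $F$, define
\begin{equation}\label{eq:Q}
Q_\mu(v)=2\int\frac{Kv}{\tau_\mu}\,dv-\int\Bigl(\frac{Kv}{\tau_\mu}\Bigr)^2d\mu,
\qquad Q_z=Q_{\delta_z}.
\end{equation}
If $v$ has mass zero, differentiation gives $\frac{d^2}{ds^2}H_K(\mu+sv)=-Q_{\mu+sv}(v)$ along any segment of laws. The next lemma reduces the study of this form to point masses.

\begin{lemma}[Reduction to point masses]\label{lem:points}
\leavevmode
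\begin{enumerate}
\item[(a)] If $H_K$ is concave on the laws of full support on $F$, then $Q_z(v)\ge0$ for all $z\in F$ and all signed measures $v$ on $F$.
\item[(b)] If $K$ is invertible, then for every law $\mu=\sum_zp_z\delta_z$ and every $v$ there are signed measures $v^z$ on $F$ with
\[
v=\sum_zp_zv^z,\qquad Q_\mu(v)=\sum_zp_zQ_z(v^z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $v$ has mass zero, then $Q_\mu(v)\ge0$ for $\mu$ of full support, and we let $\mu\to\delta_z$. For such $v$, expanding \eqref{eq:Q} gives $Q_z(v+t\delta_z)=Q_z(v)+t^2$. This covers measures of any mass.

(b) Put $h=Kv/\tau_\mu$ and solve $Kv^z=K(\cdot,z)h$ on $F$. Then $K\sum_zp_zv^z=\tau_\mu h=Kv$, which gives the first identity. Averaging $Q_z(v^z)=2\int h\,dv^z-h(z)^2$ gives the second.
\end{proof}

\section{Conditional Entropy and Information Gain on Normed Planes}

\subsection{Concavity for planar Laplace kernels}

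\begin{theorem}[Quantitative concavity for every planar norm]\label{thm:main}
Let $K$ be the Laplace kernel of any norm on $\R^2$, and let $N$ be its Laplace noise.
\begin{enumerate}
\item[(a)] All laws $\mu,\nu$ on $\R^2$ satisfy, in $[0,\infty]$,
\begin{equation}\label{eq:tangent}
H_K(\nu)+D(\widetilde\nu\,\|\,\widetilde\mu)+\int\frac{\tau_\nu}{\tau_\mu}\,d\mu
\ \le\ 1-\int\log\tau_\mu\,d\nu.
\end{equation}
\item[(b)] Every pair $(X,Y)$ with $X\in\R^2$ satisfies
\begin{equation}\label{eq:gain}
H_K(X\mid Y)+I(X+N;Y)\le H_K(X).
\end{equation}
For no norm can the coefficient $1$ of $I(X+N;Y)$ be increased.
\item[(c)] $H_K$ is concave on all laws on $\R^2$, and strictly concave on those of finite entropy.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
A polygonal norm makes the plane a subspace of some $\ell_1^n$. We construct a bilinear form that reproduces $K$ and involves only two of the $n$ coordinate derivatives at a time. Its coefficients include the sign correlations of the coordinates of $N$. After completing a square, a lower bound on $Q_z$ reduces to showing that these correlations have mean absolute value at most $1/2$, which follows from an area bound for the unit ball. Lemma~\ref{lem:points} and two integrations give (a), and averaging over posteriors gives (b) and (c). Appendix~\ref{app:plane} contains the full proof.
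\end{proof}

Take the $\ell_1$ norm and let $X$ lie on the first axis. The two coordinates of $N$ are then independent, so Theorem~\ref{thm:main} also holds on $\R$. This recovers~\cite[Thm.~4.4]{Miller} and adds the Shannon term to it.

\begin{corollary}[Inference with two features]\label{cor:features}
Let $g:\Omega\to\R^2$ be measurable, and let $K^g(\omega,\omega')=e^{-\|g(\omega)-g(\omega')\|}$ for any norm. Then $H_{K^g}$ is concave. If $H_{K^g}(X)<\infty$ and $X\to Y\to Z$ is a Markov chain, then
\[
I_{K^g}(X;Y)\ge I_{K^g}(X;Z)+I\bigl(g(X)+N;Y\mid Z\bigr).
\]
\end{corollary}

\begin{proof}
We have $H_{K^g}(\mu)=H_K(g_\#\mu)$, and $\mu\mapsto g_\#\mu$ is affine, so $H_{K^g}$ is concave. Apply \eqref{eq:gain} to $(g(X),Y)$ given $Z=z$, and average over $z$:
\[
H_{K^g}(X\mid Y,Z)+I\bigl(g(X)+N;Y\mid Z\bigr)\le H_{K^g}(X\mid Z).
\]
The first term equals $H_{K^g}(X\mid Y)$ by the Markov property. All terms are finite, because the right side is at most $H_{K^g}(X)$ by \eqref{eq:gain}.
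\end{proof}

\subsection{Inference after a linear representation change}

Miller asks which transported kernels have concave entropy~\cite[Sec.~6.2]{Miller}. Transport along a linear map replaces a norm by a quotient norm, and every polygonal norm is a quotient of an $\ell_1$ norm. A theorem for arbitrary norms is therefore needed even if one starts from $\ell_1$.

\begin{corollary}[Linear maps of rank two]\label{cor:transport}
Let $K$ be the Laplace kernel of any norm on $\R^d$, and let $A:\R^d\to\R^2$ be a linear surjection. Among the similarity kernels $L$ with $H_L(A_\#\mu)\le H_K(\mu)$ for every law $\mu$, the smallest is the Laplace kernel of the norm $\|y\|_A=\min\{\|x\|:Ax=y\}$. For this kernel $H_L$ is concave and, with $N_A$ its Laplace noise,
\[
H_L(AX\mid Y)+I(AX+N_A;Y)\le H_L(AX)\le H_K(X).
\]
\end{corollary}

\begin{proof}
By~\cite[Thm.~3.6]{Miller}, the entropy inequality holds for all $\mu$ exactly when $L(Ax,Ax')\ge K(x,x')$ for all $x,x'$. The maximum of $K$ over $A^{-1}(y)\times A^{-1}(y')$ is $e^{-\|y-y'\|_A}$. Now apply Theorem~\ref{thm:main}.
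\end{proof}

\section{Concavity Boundaries}

\subsection{The dimension}

\begin{theorem}[Failure in dimension three]\label{thm:three}
For $d\ge3$ and $K(x,x')=e^{-\|x-x'\|_1}$ on $\R^d$, the entropy $H_K$ is not concave, even on finitely supported laws. Hence the Laplace kernels of all norms on $\R^d$ have concave entropy if and only if $d\le2$.
\end{theorem}

\begin{proof}[Proof idea]
The form $Q_0$ is a tensor power minus a term of rank one, and the relevant spectral measure of one factor is an arcsine law. For three factors, nonnegativity of $Q_0$ would force a multiple of a classical integral of Watson to be at most $2$. Its value is $2.07\ldots$. See Appendix~\ref{app:three}.
\end{proof}

In particular, for this kernel there is a finitely supported $X\in\R^3$ and a binary observation $Y$ with $I_K(X;Y)<0$.

\subsection{The number of states}

\begin{theorem}[Five states are necessary and sufficient]\label{thm:five}
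If a similarity matrix on at most four states satisfies MTI, then $H_K$ is concave. It is strictly concave if, in addition, no off-diagonal entry equals $1$, and in particular if $K$ is SPD. On any finite set of at least five states, some SPD similarity matrix satisfies MTI and has an entropy that is not concave on the open simplex.
\end{theorem}

\begin{proof}[Proof idea]
Four-point metric spaces embed isometrically in the $\ell_1$ plane, where Theorem~\ref{thm:main} applies. The counterexample is the complete bipartite graph on $2+3$ vertices, with similarity $7/10$ along each edge. Both parts are proved in Appendix~\ref{app:five}.
\end{proof}

\section{Discussion and Future Directions}

\subsection{Interpretation and Related Work}

\paragraph*{Divergences.}
When its terms are finite, \eqref{eq:tangent} can be written
\[
1+\int\log\frac{\tau_\nu}{\tau_\mu}\,d\nu-\int\frac{\tau_\nu}{\tau_\mu}\,d\mu
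\ \ge\ D(\widetilde\nu\,\|\,\widetilde\mu).
\]
The left side is the divergence introduced in~\cite{GAIT}, whose nonnegativity was conditional there on the concavity conjecture. The order-one results of Sahasrabuddhe and Lambiotte~\cite{SL} assume the same conjecture. For planar Laplace kernels, Theorem~\ref{thm:main} supplies the strict concavity that both papers assume.

\paragraph*{Sources of the methods.}
Meckes~\cite{Meckes} studies the same kernels by approximating a normed space with subspaces of $\ell_1^n$, in order to bound magnitude. We borrow that device. Our weights $w_{kl}$ are those of the Holmes--Thompson area that appears in his bound. The reproducing form in Appendix~\ref{app:plane} was suggested by the diagonal form of Varchenko matrices~\cite{GZ}, and by the familiar way of counting the cells of a line arrangement through their extreme vertices. Conjugation by an exponential weight is a standard tool in decay estimates of Agmon and Combes--Thomas type. The planar embedding of four-point spaces is classical~\cite{Wolfe}. The bipartite graph we use is the usual example of a metric space whose Laplace matrix ceases to be positive definite at small scales~\cite{Leinster}; we take it just before that happens.

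\subsection{Further Directions}

\paragraph*{Individual norms.}
Theorem~\ref{thm:three} settles the question for all norms at once, and for $\ell_1$. It does not classify the individual norms in dimension $d\ge3$ that give concave entropy.

\paragraph*{Small witnesses in three dimensions.}
The proof of Theorem~\ref{thm:three} uses a density argument. We do not know the smallest subset of $\ell_1^3$ on which concavity fails.

\appendix
\section*{Proofs and Technical Lemmas}

\section{Planar Laplace concavity}\label{app:plane}

\subsection{Polygonal norms and lifted functions}

Until Section~\ref{sec:limit}, assume that
\begin{equation}\label{eq:polygon}
\|x\|=\sum_{k=1}^n|\theta_k\cdot x|,
\end{equation}
where $n\ge2$ and the vectors $\theta_k\in\R^2$ are pairwise linearly independent. Every planar norm is a locally uniform limit of such norms. Indeed, its dual ball is a limit of centrally symmetric polygons, and each such polygon is a sum of segments $[-\theta_k,\theta_k]$. For $k\ne l$, put
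\[
\Delta_{kl}=\det(\theta_k,\theta_l),\qquad w_{kl}=|\Delta_{kl}|,\qquad
\sigma_k(x)=\sgn(\theta_k\cdot x),\qquad
\rho_{kl}=\E[\sigma_k(N)\sigma_l(N)].
\]

Let $\Theta x=(\theta_k\cdot x)_k\in\R^n$. Let $\mathcal A$ be the algebra spanned by the functions $\exp\sum_k\phi_k(t_k)$ on $\R^n$, where each $\phi_k$ is continuous and piecewise affine with finitely many pieces. A \emph{lifted function} is a function $g=G\circ\Theta$ together with a choice of $G\in\mathcal A$. Off finitely many lines, define
\[
\partial_kg=\frac{\partial G}{\partial t_k}\circ\Theta,\qquad
\partial_{kl}g=\frac{\partial^2G}{\partial t_k\partial t_l}\circ\Theta\quad(k\ne l).
\]
These derivatives depend on the lift. We always lift a power $q_z^s$ by $\exp(-s\|t-\Theta z\|_1)$, and we lift sums and products by the corresponding sums and products. The product rule then holds, and $\partial_kq^s=-s\sigma_kq^s$. Call $g$ \emph{bounded} if $g$, all $\partial_kg$ and all $\partial_{kl}g$ are bounded. Call it \emph{decaying} if they all decay exponentially.

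Let $\theta_k^\perp$ be $\theta_k$ rotated counterclockwise by a right angle, so that $\theta_l\cdot\theta_k^\perp=\Delta_{kl}$. Write $V_k$ for the ordinary derivative along $\theta_k^\perp$. The coordinate $t_k$ is constant on lines in this direction. On all but finitely many of them, $\partial_kg$ is therefore continuous and piecewise smooth, and
\begin{equation}\label{eq:chain}
V_kg=\sum_{l\ne k}\Delta_{kl}\,\partial_lg,\qquad
V_k\partial_kg=\sum_{l\ne k}\Delta_{kl}\,\partial_{kl}g.
\end{equation}

\subsection{A reproducing form}

\begin{lemma}[Point evaluation]\label{lem:eval}
Every decaying lifted function satisfies
\[
g(0)=\frac14\sum_{k<l}w_{kl}\int(\sigma_k\sigma_l-\rho_{kl})\,\partial_{kl}g\,dx.
\]
\end{lemma}

\begin{proof}
Fix $y$ with $\theta_k\cdot y\ne0$ for all $k$. We prove the identity with $\sigma_k(y)\sigma_l(y)$ in place of $\rho_{kl}$. Averaging over $y=N$ then gives the lemma.

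This identity is unaffected by reordering the $\theta_k$, or by changing the signs of $\theta_k$ and $t_k$ together. It is also unaffected by linear changes of coordinates, which preserve $w_{kl}\,dx$. So we may take $y=(1,0)$ and $\theta_k=a_k(1,s_k)$, with $a_k>0$ and $s_1<\dots<s_n$. Then $\sigma_k(y)=1$. For $k<l$ we have $w_{kl}=\Delta_{kl}$ and, almost everywhere,
\[
\sigma_k\sigma_l-1=\sgn(x_2)(\sigma_k-\sigma_l).
\]
Antisymmetry of $\Delta$ and \eqref{eq:chain} give
\[
\sum_{k<l}w_{kl}(\sigma_k\sigma_l-1)\,\partial_{kl}g
=\sgn(x_2)\sum_k\sigma_k\,V_k\partial_kg.
\]
To integrate the $k$th term, write $x=(\xi,0)+\lambda\theta_k^\perp$. Then $dx=a_k\,d\xi\,d\lambda$, $\sigma_k=\sgn\xi$ and $\sgn x_2=\sgn\lambda$. Integrating in $\lambda$ and summing over $k$ leaves
\[
-2\int\sgn(\xi)\sum_ka_k\,\partial_kg(\xi,0)\,d\xi
=-2\int\sgn(\xi)\,\frac{d}{d\xi}g(\xi,0)\,d\xi=4g(0).\qedhere
\]
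\end{proof}

For lifted functions $g$ decaying and $h$ bounded, define
\begin{equation}\label{eq:form}
\mathcal E(g,h)=\frac14\sum_{k<l}w_{kl}\int
\bigl[\partial_{kl}g\,\partial_{kl}h+\partial_kg\,\partial_kh+\partial_lg\,\partial_lh+gh-\rho_{kl}\,\partial_{kl}(gh)\bigr]dx.
\end{equation}

\begin{lemma}[Reproducing property]\label{lem:reproduce}
For every finitely supported signed measure $v$ and every bounded lifted function $h$, we have $\mathcal E(Kv,h)=\int h\,dv$.
\end{lemma}

\begin{proof}
By linearity and translation invariance, it suffices to take $v=\delta_0$. The product rule gives
\[
\sigma_k\sigma_l\,\partial_{kl}(qh)
=q\bigl(\sigma_k\sigma_l\,\partial_{kl}h-\sigma_k\partial_kh-\sigma_l\partial_lh+h\bigr).
\]
This is the sum of the first four terms in \eqref{eq:form} for $g=q$. Lemma~\ref{lem:eval}, applied to $qh$, yields $\mathcal E(q,h)=h(0)$.
\end{proof}

\subsection{The sign correlations}

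Put $r_{kl}(x)=\rho_{kl}\sigma_k(x)\sigma_l(x)$.

\begin{lemma}[Two identities]\label{lem:identities}
For almost every $x$,
\[
\sum_{k<l}w_{kl}r_{kl}=\sum_{k<l}w_{kl}r_{kl}^2,
\qquad
\frac14\sum_{k<l}w_{kl}(1-r_{kl})=\frac1c.
\]
\end{lemma}

\begin{proof}
Since $\sigma_k$ is constant along $\theta_k^\perp$, we have $\int\sigma_kV_kq\,dx=0$. By \eqref{eq:chain}, this says that $\sum_{l\ne k}\Delta_{kl}\rho_{kl}=0$.

The function $\sum_{k<l}w_{kl}r_{kl}$ is constant on each sector cut out by the lines $\theta_k\cdot x=0$. Across the ray through $\pm\theta_k^\perp$ only $\sigma_k$ changes, and $\sigma_l=\pm\sgn\Delta_{kl}$ for $l\ne k$. The terms involving $k$ thus sum to $\pm\sigma_k\sum_{l\ne k}\Delta_{kl}\rho_{kl}=0$ on both sides of the ray. So the function has the same value on all sectors. That value is its mean at $x=N$, namely $\sum_{k<l}w_{kl}\rho_{kl}^2$. This is the first identity.

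Lemma~\ref{lem:eval} with $g=q$ reads $1=\frac14\int q\sum_{k<l}w_{kl}(1-r_{kl})\,dx$. The sum is constant, so the second identity follows.
\end{proof}

\begin{lemma}[Mean absolute correlation]\label{lem:half}
For each $k$,
\[
\sum_{l\ne k}w_{kl}|\rho_{kl}|\le\frac12\sum_{l\ne k}w_{kl}.
\]
\end{lemma}

\begin{proof}
The claim is invariant under linear changes of coordinates and sign changes of the $\theta_l$. Choose coordinates in which $\theta_k\cdot x$ is a positive multiple of $x_2$. A shear of $x_1$ makes the median of $S=N_1/N_2$ zero. Rescaling the axes then makes $e_1$ and $e_2$ unit vectors. For $l\ne k$, choose signs so that $\theta_l=a_l(1,-s_l)$ with $a_l>0$. The weights $w_{kl}$ are proportional to the $a_l$, and $\sum_{l\ne k}a_l=\|e_1\|=1$.

Let $B$ be the unit ball and $|B|$ its area, so that $c=2|B|$. Put $\varphi(s)=\|(s,1)\|$. Then $\varphi(0)=1$ and $\varphi'(s)=\sum_{l\ne k}a_l\sgn(s-s_l)$. The density of $S$ is
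\[
\frac1c\int|t|e^{-|t|\varphi(s)}\,dt=\frac1{|B|\varphi(s)^2}.
\]
We have $\rho_{kl}=\E\sgn(S-s_l)$. As the median is zero, $|\rho_{kl}|$ is twice the probability that $S$ lies between $0$ and $s_l$. Hence $1-|\rho_{kl}|=\E[\sgn(S)\sgn(S-s_l)]$, and
\[
\sum_{l\ne k}a_l(1-|\rho_{kl}|)
=\frac1{|B|}\int\sgn(s)\frac{\varphi'(s)}{\varphi(s)^2}\,ds=\frac2{|B|}.
\]

It remains to prove that $|B|\le4$. The probability that $N$ lies in a cone is the fraction of the area of $B$ in that cone. By central symmetry and the choice of median, the axes divide $B$ into four parts of equal area. Supporting lines at $e_1$ and $e_2$ give
\[
|x_1+\alpha x_2|\le1,\qquad|\beta x_1+x_2|\le1\qquad(x\in B),
\]
with $|\alpha|,|\beta|\le1$. Reflecting an axis if necessary, assume $\alpha+\beta\ge0$. If $\alpha,\beta\ge0$, the part of $B$ in the first quadrant lies in the unit square. Otherwise $\alpha\beta<0$, and that part lies in the quadrilateral with vertices
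\[
0,\qquad e_1,\qquad\frac{(1-\alpha,\,1-\beta)}{1-\alpha\beta},\qquad e_2.
\]
Its area is $(2-\alpha-\beta)/(2-2\alpha\beta)\le1$. In both cases $|B|\le4$.
\end{proof}

\subsection{A lower bound on the second variation}

\begin{proposition}\label{prop:hessian}
For a norm of the form \eqref{eq:polygon}, every finitely supported law $\mu$ and finitely supported signed measure $v$ satisfy
\[
Q_\mu(v)\ge\frac1c\int\frac{(Kv)^2}{\tau_\mu}\,dx.
\]
\end{proposition}

\begin{proof}
First let $\mu=\delta_0$. Put $u=Kv$, $h=q^{-1}u$ and $f=q^{-1/2}u$. By the triangle inequality, the lifted function $h$ is bounded, while $u$ and $f$ are decaying. Lemma~\ref{lem:reproduce} gives
\[
\int h\,dv=\mathcal E(q^{1/2}f,\,q^{-1/2}f).
\]
Fix $k<l$ and abbreviate
\[
a=\sigma_k\partial_kf,\qquad b=\sigma_l\partial_lf,\qquad
m=\sigma_k\sigma_l\,\partial_{kl}f,\qquad r=r_{kl}.
\]
The product rule gives
\[
\sigma_k\partial_k(q^{\pm1/2}f)=q^{\pm1/2}\Bigl(a\mp\frac f2\Bigr),\qquad
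\sigma_k\sigma_l\,\partial_{kl}(q^{\pm1/2}f)=q^{\pm1/2}\Bigl(m+\frac f4\mp\frac{a+b}2\Bigr).
\]
The bracket in \eqref{eq:form} therefore equals
\begin{align*}
&\Bigl(m+\frac f4\Bigr)^2-\frac{(a+b)^2}4+a^2+b^2+\frac{f^2}2-2r(mf+ab)\\
&\quad=\Bigl(m+\frac f4-rf\Bigr)^2+\Bigl(\frac12+\frac r2-r^2\Bigr)f^2
+\frac34(a^2+b^2)-\Bigl(\frac12+2r\Bigr)ab\\
&\quad\ge\Bigl(\frac12+\frac r2-r^2\Bigr)f^2
+\Bigl(\frac12-|\rho_{kl}|\Bigr)\bigl((\partial_kf)^2+(\partial_lf)^2\bigr),
\end{align*}
where the last step uses $2|ab|\le a^2+b^2$. Multiply by $w_{kl}/4$ and sum over $k<l$. By Lemma~\ref{lem:half}, each $(\partial_kf)^2$ receives a nonnegative coefficient. By Lemma~\ref{lem:identities}, the coefficient of $f^2=qh^2$ is exactly $1/(2c)$. Thus
\begin{equation}\label{eq:weak}
2\int h\,dv\ge\frac1c\int qh^2\,dx.
\end{equation}

Apply \eqref{eq:weak} to $v-t\delta_0$ with $t=h(0)$. This replaces $h$ by $h-t$, which vanishes at $0$. Since $\frac1c\int qh\,dx=v(\R^2)$, we obtain
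\[
2\int h\,dv-2t\,v(\R^2)\ge\frac1c\int qh^2\,dx-2t\,v(\R^2)+t^2.
\]
This is the proposition for $\mu=\delta_0$. Translation gives it for every point mass.

In general, let $F$ be a finite set supporting $v$ and $\mu=\sum_zp_z\delta_z$. The matrix of $K$ on $F$ is positive definite: through $\Theta$, it is a principal submatrix of a tensor product of one-dimensional Laplace matrices. Take the measures $v^z$ of Lemma~\ref{lem:points}(b). Since $v=\sum_zp_zv^z$, the identity $Kv=\sum_zp_zKv^z$ holds on all of $\R^2$. The point-mass case and Cauchy--Schwarz give
\[
Q_\mu(v)\ge\frac1c\int\sum_zp_z\frac{(Kv^z)^2}{q_z}\,dx
\ge\frac1c\int\frac{(Kv)^2}{\tau_\mu}\,dx.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:limit}

\paragraph*{Part (a) for finite supports and polygonal norms.}
Put $v=\nu-\mu$, $\mu_s=\mu+sv$ and $\tau_s=K\mu_s$. For $0\le s\le1$, let
\[
\Phi(s)=-H_K(\mu_s)-\frac1c\int\tau_s\log\tau_s\,dx.
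\]
The ratio $\tau_s/q$ lies between two positive constants, so we may differentiate under the integral. Proposition~\ref{prop:hessian} says that $\Phi''\ge0$. Since $\int Kv\,dx=0$,
\[
\Phi'(0)=\int\log\tau_\mu\,dv+\int\frac{\tau_\nu}{\tau_\mu}\,d\mu-1
-\frac1c\int(\tau_\nu-\tau_\mu)\log\tau_\mu\,dx.
\]
The inequality $\Phi(1)\ge\Phi(0)+\Phi'(0)$ rearranges to \eqref{eq:tangent}.

\paragraph*{Part (a) in general.}
Typicalities of a Laplace kernel are positive and continuous. Also,
\[
D(\widetilde\nu\,\|\,\widetilde\mu)
=\frac1c\int\Bigl(\tau_\nu\log\frac{\tau_\nu}{\tau_\mu}-\tau_\nu+\tau_\mu\Bigr)dx.
\]
Thus each term on the left of \eqref{eq:tangent} is the integral of a nonnegative function. We take three limits.

First let $\mu,\nu$ have compact support, and let the norm be arbitrary. Round both laws to the grid $j^{-1}\mathbb Z^2$, and choose polygonal norms converging locally uniformly to the given one. The constants $c$ converge, and the typicalities converge locally uniformly. The rounded laws converge weakly within a fixed compact set. So the three integrals against laws in \eqref{eq:tangent} converge, and Fatou's lemma handles the relative entropy.

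Next keep $\nu$ compactly supported and let $\mu$ be arbitrary. Apply \eqref{eq:tangent} to $\mu_R=\mu(\,\cdot\mid\|x\|\le R)$ and let $R\to\infty$. Then $\tau_{\mu_R}\to\tau_\mu$ uniformly and $d\mu_R/d\mu\to1$ pointwise. The right side converges, because $\tau_\mu$ is bounded below on the support of $\nu$. Fatou's lemma applies on the left.

Finally fix $\mu$ and condition an arbitrary $\nu$ on the same balls. The right side converges in $[0,\infty]$, by monotone convergence and because the normalizing factors tend to $1$. Fatou's lemma again applies to each term on the left.

\paragraph*{Part (b).}
Take $\mu=\mu_X$ and $\nu=\mu_{X\mid Y=y}$ in \eqref{eq:tangent}, and average over $y$ by Tonelli's theorem. The posterior typicalities average to $\tau_\mu$. The left side becomes $H_K(X\mid Y)+I(X+N;Y)+1$, and the right side becomes $1+H_K(X)$.

For optimality, let $X=Y$ be uniform on two points whose distance tends to infinity. Then $H_K(X\mid Y)=0$, while both $H_K(X)$ and $I(X+N;Y)$ tend to $\log2$.

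\paragraph*{Part (c).}
Concavity is \eqref{eq:gain} for a binary $Y$ that selects one of two laws $\mu_0,\mu_1$. For a nontrivial mixture, the Shannon term vanishes only if $\widetilde\mu_0=\widetilde\mu_1$. Since $N$ has an exponential moment, its characteristic function is real analytic, hence nonzero on a dense set. So $\widetilde\mu_0=\widetilde\mu_1$ implies $\mu_0=\mu_1$. This gives strictness when the entropies are finite.\qed

\section{The three-dimensional counterexample}\label{app:three}

We prove Theorem~\ref{thm:three}. It is enough to treat $d=3$, since $\ell_1^3$ is a subspace of $\ell_1^d$. We use Watson's evaluation~\cite{Watson}:
\begin{equation}\label{eq:watson}
W:=\frac1{\pi^3}\int_{[0,\pi]^3}
\frac{d\phi_1\,d\phi_2\,d\phi_3}{3-\sum_{j<k}\cos\phi_j\cos\phi_k}
=\frac{3\,\Gamma(1/3)^6}{2^{14/3}\pi^4}=0.44822\ldots.
\end{equation}

\subsection{One coordinate}

Give the complex Sobolev space $\mathcal H=H^1(\R)$ the inner product
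\[
\langle f,g\rangle=\frac12\int\Bigl(f'\bar g'+\frac34f\bar g\Bigr)dx.
\]
Let $\chi\in\mathcal H$ represent evaluation at zero, so that $\langle f,\chi\rangle=f(0)$. With $\sigma(x)=\sgn x$, define a bounded self-adjoint operator $T$ by
\[
i\langle Tf,g\rangle=\frac14\int\sigma\,(f'\bar g-f\bar g')\,dx.
\]
Then $\langle Tf,f\rangle=\frac12\int\sigma\operatorname{Im}(f'\bar f)\,dx$. Since $|f'|^2+\frac34|f|^2\ge\sqrt3\,|f'||f|$, we have $\|T\|\le1/\sqrt3$. Moreover,
\[
\langle(1+iT)f,g\rangle
=\frac12\int\Bigl[\Bigl(f'-\frac\sigma2f\Bigr)\Bigl(\bar g'+\frac\sigma2\bar g\Bigr)+f\bar g\Bigr]dx.
\]

Put $k_y(x)=e^{-|x-y|}$ and $\psi_y=e^{|x|/2}k_y\in\mathcal H$. For $f=\psi_y$ and compactly supported $g$, the last expression is $\frac12\int(k_y'G'+k_yG)\,dx$, where $G=e^{|x|/2}\bar g$. As $k_y-k_y''=2\delta_y$, it equals $G(y)$. By continuity,
\begin{equation}\label{eq:psi}
\langle(1+iT)\psi_y,g\rangle=e^{|y|/2}\,\overline{g(y)}\qquad(g\in\mathcal H).
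\end{equation}
Only $g=0$ is orthogonal to every $(1+iT)\psi_y$, and $1+iT$ is invertible. Hence the $\psi_y$ span a dense subspace of $\mathcal H$.

We next find the spectral measure of $T$ at $\chi$. For real $\lambda$ with $|\lambda|<\sqrt3$, put $\gamma=\frac12\sqrt{3-\lambda^2}$. Then
\[
\langle(1+\lambda T)f,f\rangle
=\frac12\int\Bigl(\bigl|(e^{i\lambda|x|/2}f)'\bigr|^2+\gamma^2|f|^2\Bigr)dx.
\]
Subject to $f(0)=1$, the minimum is $\gamma$, attained when $e^{i\lambda|x|/2}f=e^{-\gamma|x|}$. By Cauchy--Schwarz, this minimum is also the reciprocal of $\langle(1+\lambda T)^{-1}\chi,\chi\rangle$. Therefore
\[
\langle(1+\lambda T)^{-1}\chi,\chi\rangle=\frac2{\sqrt{3-\lambda^2}}
=\frac2{\sqrt3}\cdot\frac1\pi\int_0^\pi\frac{d\phi}{1+\lambda\cos(\phi)/\sqrt3}.
\]
Expanding in $\lambda$ identifies all moments of the compactly supported spectral measure. It is $2/\sqrt3$ times the law of $\cos(\phi)/\sqrt3$, with $\phi$ uniform on $[0,\pi]$.

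\subsection{Three coordinates}

On the Hilbert tensor product $\mathcal H^{\otimes3}$, let $T_j$ act as $T$ on the $j$th factor, and put $\Xi=\chi^{\otimes3}$. The self-adjoint part of $M=(1+iT)^{\otimes3}$ is
\[
P=1-T_1T_2-T_1T_3-T_2T_3,
\]
and $P\ge0$ because $\|T\|^2\le1/3$. For a finitely supported complex measure $v=\sum_yv_y\delta_y$ on $\R^3$, put $F=\sum_yv_y\,\psi_{y_1}\otimes\psi_{y_2}\otimes\psi_{y_3}$. By \eqref{eq:psi},
\[
\langle MF,F\rangle=\sum_{y,y'}v_y\bar v_{y'}\frac{K(y,y')}{K(y,0)},
\qquad\langle F,\Xi\rangle=Kv(0).
\]
Consequently
\[
2\langle PF,F\rangle-|\langle F,\Xi\rangle|^2
=Q_0(\operatorname{Re}v)+Q_0(\operatorname{Im}v).
\]

Suppose that $H_K$ is concave on finitely supported laws. Lemma~\ref{lem:points}(a) and density then give $|\langle F,\Xi\rangle|^2\le2\langle PF,F\rangle$ for all $F\in\mathcal H^{\otimes3}$. For $\eta>0$, take $F=(P+\eta)^{-1}\Xi$ and put $m_\eta=\langle F,\Xi\rangle>0$. Since $\langle PF,F\rangle\le m_\eta$, we get $m_\eta\le2$.

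On the other hand, the joint spectral measure of $(T_1,T_2,T_3)$ at $\Xi$ is the product of three copies of the measure found above. Monotone convergence and \eqref{eq:watson} give
\[
\lim_{\eta\downarrow0}m_\eta=\Bigl(\frac2{\sqrt3}\Bigr)^3\cdot3W
=\frac{8W}{\sqrt3}=2.07\ldots>2.
\]
This contradiction proves Theorem~\ref{thm:three}.\qed

\section{Four and five states}\label{app:five}

This appendix proves Theorem~\ref{thm:five}.

\subsection{At most four states}

Suppose first that all entries of $K$ are positive. By MTI, $d_{ij}=-\log K_{ij}$ is a pseudometric. Repeat states if necessary to have four, and label them so that $d_{13}+d_{24}$ is the largest of the three sums over pairings. With indices modulo $4$, the numbers
\begin{gather*}
r_i=\tfrac12(d_{i-1,i}+d_{i,i+1}-d_{i-1,i+1}),\\
\alpha=\tfrac12(d_{13}+d_{24}-d_{14}-d_{23}),\qquad
\beta=\tfrac12(d_{13}+d_{24}-d_{12}-d_{34})
\end{gather*}
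are nonnegative. Send the four states to
\[
(-r_1,0),\qquad(\alpha,-r_2),\qquad(\alpha+r_3,\beta),\qquad(0,\beta+r_4).
\]
The $\ell_1$ distance between the $i$th and $j$th points exceeds $r_i+r_j$ by $\alpha$ for the pairs $12,34$, by $\beta$ for $23,14$, and by $\alpha+\beta$ for $13,24$. In each case it equals $d_{ij}$. Corollary~\ref{cor:features} gives concavity. If no off-diagonal entry of the original matrix is $1$, distinct states have distinct images, and Theorem~\ref{thm:main}(c) gives strictness.

If $K$ has zero entries, MTI makes $K_{ij}>0$ an equivalence relation. Let $m_b$ be the mass that $p$ gives to a class $b$, and let $K_b$ be the corresponding block. Then
\[
H_K(p)=-\sum_bm_b\log m_b+\sum_bm_b\,H_{K_b}(p|_b/m_b),
\]
where classes of mass zero contribute nothing. Each term of the second sum is the perspective of a concave function, so $H_K$ is concave. Along a segment on which the masses vary, the first sum is strictly concave. If the masses are fixed, some conditional law varies, and strictness follows from the positive case when no off-diagonal entry is $1$.

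\subsection{Five or more states}

Let $a=7/10$ and
\[
K=\begin{pmatrix}
1&a^2&a&a&a\\
a^2&1&a&a&a\\
a&a&1&a^2&a^2\\
a&a&a^2&1&a^2\\
a&a&a^2&a^2&1
\end{pmatrix}.
\]
The exponents are the distances in the complete bipartite graph with parts $\{1,2\}$ and $\{3,4,5\}$, so MTI holds. On vectors that sum to zero over each part, $K$ acts as the scalar $1-a^2>0$. On the orthogonal complement, in the basis of normalized indicators of the parts, it acts as
\[
\begin{pmatrix}1+a^2&\sqrt6\,a\\ \sqrt6\,a&1+2a^2\end{pmatrix}.
\]
This matrix has positive trace and determinant $(1-a^2)(1-2a^2)>0$. Hence $K$ is SPD.

For $v=(2,1,-1,-1,-1)$ we have $Kv=\frac1{100}(39,-12,12,12,12)$, and so
\[
Q_1(v)=2\Bigl(\frac{39}{50}-\frac{12}{49}-\frac{18}{35}\Bigr)-\Bigl(\frac{39}{100}\Bigr)^2
=\frac{51}{1225}-\frac{1521}{10000}<0.
\]
By Lemma~\ref{lem:points}(a), $H_K$ is not concave on the open simplex.

For more states, take the direct sum of $K$ with an identity matrix. This preserves SPD and MTI. Concavity fails on a face of the simplex, and hence, by continuity of the entropy, in its interior.\qed

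\end{document}
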